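# How much communication can unbiased sparsification save on compressible gradients?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent analyses of stochastic sparsification suggest that if gradients satisfy $\|g\|_1^2\le s\|g\|_2^2$, then about $s$ transmitted entries can replace $d$. We determine how much of this saving survives a whole run on convex quadratics whose gradient descent path has this property. We allow every unbiased compressor and every adaptive tuning rule, provided that the message is used as the search direction and the step-size does not exceed that of the descent lemma. For $s$ above an absolute constant and a sufficiently large condition number $\kappa$, the optimal worst-case number of transmitted entries is $s^{1/3}d^{2/3}\kappa$, up to logarithmic factors. The method that attains this bound uses the Hessian and correlates its random choices across coordinates. Correlation is necessary: if coordinates are randomized independently, the worst-case cost is that of uncompressed gradient descent up to a constant factor, however the sparsity budgets are chosen.

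## 1 Introduction

Gradient compression is useful because real gradients have structure. Without structure, shorter messages are offset by additional iterations. Khirirat, Magnússon, Aytekin and Johansson [1] turned this observation into a tuning principle. Their Communication-aware Adaptive Tuning (CAT) selects, for each gradient, the sparsity budget with the largest guaranteed descent per unit of communication. For unbiased sparsification [2–5] with budget $T$, their analysis replaces the worst-case slowdown $d/T$ by $1/\bar\omega_T$. Here $\bar\omega_T$ measures the compressibility of the gradients met during the run.

As noted in [1], quantities of this kind depend on the iterates. A compressor changes the iterates, and hence the gradients that it must compress later. We ask whether a problem with compressible gradients stays compressible once it is solved with unbiased compression.

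The earlier results we know of do not answer this question. The bounds in [4, 5], the comparison of biased and unbiased sparsifiers in [6, §4.1], and the rate–distortion bounds in [7] concern a single given vector. The factor-$d$ gain of gradient-based sampling in [8] concerns a single step. He, Huang and Yuan [9] prove that unbiasedness alone cannot guarantee savings, but their lower bound chooses both the function and the compressor adversarially. We promise a compressible problem and let the method choose its compressors.

**Contributions:** We study quadratics whose gradient descent path is $s$-compressible, and unbiased methods whose step-sizes are at most those of [1, Lemma 4].

- For large $\kappa$, every such method needs $\Omega(s^{1/3}d^{2/3}\kappa\log(1/\epsilon))$ entries on an explicit problem (Theorem 1).
- If $\kappa\ge(d/s)^{2/3}$, then $O(s^{1/3}d^{2/3}\kappa\log^3(d\kappa/\epsilon))$ entries suffice on *every* problem in the class (Theorem 2). Both exponents are therefore exact.
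- For large $\kappa$ and $s$ above an absolute constant, methods with independent coordinates need $\Omega(d\kappa\log(1/\epsilon))$ entries in the worst case, even if they mix sparse and dense messages adaptively (Theorem 3). On one of these hard problems, letting half of the coordinates share a coin reduces the cost of stochastic CAT to $O(s\kappa\log(1/\epsilon))$.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of non-zero entries, and $x_I$ for the restriction of $x$ to an index set $I$. The letters $c,C$ denote positive absolute constants, which we do not optimize. The accuracy is $\epsilon\in(0,1/20]$, and $\ell=\log(1/\epsilon)$. Expectation given the history before message $i$ is $\mathbf E_i$.

## 2 Background

We minimize $F(x)=\frac12\langle x,Ax\rangle$ over $\mathbb R^d$, where $A$ is symmetric and its non-zero eigenvalues lie in $[\mu,1]$. Thus $L=1$ and $\kappa=1/\mu$. Placing a minimizer at the origin is only a normalization. We write $g^i=\nabla F(x^i)$.

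### 2.1 Unbiased Gradient Compression

Consider the iteration $x^{i+1}=x^i-\gamma^iG^i$, where $\gamma^i\in(0,1]$ is chosen before the random message $G^i$ is drawn. We call the method *admissible* if

$$\mathbf E_iG^i=g^i\qquad\text{and}\qquad\gamma^i\,\mathbf E_i\|G^i\|^2\le\|g^i\|^2.\tag{1}$$

The step-size and the law of $G^i$ may depend arbitrarily on $F$ and on the history. With $\omega^i=\|g^i\|^2/\mathbf E_i\|G^i\|^2$, the second condition reads $\gamma^i\le\omega^i/L$. Stochastic CAT uses equality. As in [1, Lemma 4], condition (1) gives

$$\mathbf E_iF(x^{i+1})\le F(x^i)-\tfrac{\gamma^i}{2}\|g^i\|^2\le(1-\mu\gamma^i)F(x^i).\tag{2}$$

Some restriction of this kind is needed. Otherwise top-$T$ sparsification could be made formally unbiased by a correction of negligible probability.

A method has *independent coordinates* if the entries of $G^i$ are independent given the history. This includes the sparsifier $G_j=\xi_jg_j/p_j$ of [1], with independent $\xi_j\sim\mathrm{Bernoulli}(p_j)$ and arbitrary $p_j$. It also includes QSGD [2] and TernGrad [3].

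Momentum, error feedback and gradient estimates stored at the server are outside this model.

### 2.2 Communication Cost and Compressible Problems

We count transmitted entries, $N^i=\sum_{l<i}\|G^l\|_0$. The payload, affine and packet costs of [1] are all at least proportional to this count. A run *solves the problem with $B$ entries* if $F(x^i)\le\epsilon F(x^0)$ and $N^i\le B$ for some $i$.

We call $(F,x^0)$ *$s$-compressible*, for $1\le s\le d$, if all gradients of gradient descent from $x^0$ with step-size $1/2$ satisfy $\|g\|_1^2\le s\|g\|^2$. For such a vector, the stochastic sparsifier $Q_T$ with $p_j=\min\{1,T|g_j|/\|g\|_1\}$ satisfies

$$\mathbf E\|Q_T(g)\|_0\le T,\qquad\mathbf E\|Q_T(g)-g\|^2\le\frac sT\|g\|^2.\tag{3}$$

Evaluating $\omega$ along the uncompressed path therefore predicts a cost of $O(s\kappa\ell)$. Table 1 compares this prediction with the truth.

| Method | Entries |
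|---|---|
| No compression | $O(d\kappa\ell)$ |
| Prediction from the uncompressed path | $O(s\kappa\ell)$ |
| Best admissible method | between $c\,s^{1/3}d^{2/3}\kappa\ell$ and $C\,s^{1/3}d^{2/3}\kappa\log^3(d\kappa/\epsilon)$ |
| Best admissible method with independent coordinates | $\Theta(d\kappa\ell)$ |

*Table 1: Worst case over $s$-compressible quadratics, for success probability $4/5$, $C\le s\le d$ and $\kappa\ge C\big((d/s)^{2/3}+\log(d/\epsilon)\big)$.*

Our hard problems have $Av=\mu v$ and $x^0=\kappa v$ for a unit vector $v$. All gradients of gradient descent are then multiples of $v$, so the problem is $\|v\|_1^2$-compressible.

We say that $v$ has a *tail of mass $m>0$* if there is a set $I$ of $n=\lfloor d/2\rfloor$ indices with

$$\max_{j\in I}|v_j|\le2\min_{j\in I}|v_j|\qquad\text{and}\qquad\|v_I\|_1=m.$$

Note that $m^2\le n$. For $4\le s\le d$, the *two-level profile* has entries $\sqrt s/(2n)$ on $I$ and one further non-zero entry. It has $m=\sqrt s/2$ and $\|v\|_1^2\le s$. Power laws $|v_j|\propto j^{-a}$ with fixed $a\in(1/2,1)$ also have tails of mass comparable to $\|v\|_1$.

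### 2.3 Key Idea: Compression Errors Must Be Compressed Too

The following informal argument explains the exponents. Suppose that each tail coordinate is refreshed once every $M$ iterations, which costs $d/M$ entries per iteration. The tail then lags behind the rest of the iterate, and the lag adds about $M\sqrt s$ to the $\ell_1$ norm of the gradient. A biased method can ignore this contribution. An admissible method must represent it, which takes about $M^2s$ entries. The two costs balance at $s^{1/3}d^{2/3}$.

The Hessian can also spread the sampling noise over all coordinates, which produces still more noise. A correlated method can confine this feedback to rare episodes. With independent coordinates, the noise is too regular for that.

## 3 A Lower Bound for All Unbiased Compressors

**Theorem 1.** *Let $v$ have a tail of mass $m$. Let $A=\mathrm{Id}-(1-\mu)vv^\top$ and $x^0=\kappa v$, where $\kappa\ge C\big((d/m^2)^{1/3}+\ell\big)$. Then every admissible method solves the problem with $c\,(md)^{2/3}\kappa\ell$ entries with probability at most $1/10$.*

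The two-level profile gives the lower bound in the third row of Table 1. The obstacle is unbiasedness, since deterministic sparsification solves the same problem cheaply. This follows from the $\ell_1$ analysis of the Gauss–Southwell rule in [10].

**Proposition 1.** *Suppose that $Av=\mu v$, $\|v\|_1^2\le s$, and the other eigenvalues lie in $\{0\}\cup[1/2,1]$. Then top-1 sparsification with step-size $1$ solves the problem with $\lceil(s\kappa+2d)\ell\rceil$ entries.*

By [1, Proposition 2], this method is deterministic CAT under the payload model.

## 4 A Matching Method for Every Compressible Quadratic

**Theorem 2.** *Let $(F,x^0)$ be any $s$-compressible quadratic with $\kappa\ge(d/s)^{2/3}$. There is an admissible method with $\gamma^i=1/2$ that, with probability at least $4/5$, solves the problem with $C\,s^{1/3}d^{2/3}\kappa\log^3(d\kappa/\epsilon)$ entries.*

The method sparsifies the gradient of the *uncompressed* path and removes the resulting bias by rare dense corrections. Unbiased corrections of a biased message appear in [11], and rare dense messages in [12]. The new ingredient is a separate coin for each dyadic band of the spectrum of $A$. A correction in the band near $a$ takes about $1/a$ exact steps to die out, so we give it a probability proportional to $a$. All bands then cost about the same.

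The worker needs the spectral decomposition of $A$. The method shows that Theorem 1 cannot be substantially improved on quadratics, and we do not propose it for practical use.

## 5 Independent Coordinates: Arbitrary Budgets & Multiple Nodes

The Hessian in Theorem 1 is almost diagonal. To exploit independence, we use a Hessian that spreads noise. It is built from a version of Kashin's splitting [13] with one prescribed vector.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1/10]$ with the following property. For $n\ge C$ and every unit vector $w\in\mathbb R^n$ with $\|w\|_1\ge\sqrt n/2$, there is a subspace $E\perp w$ such that*

$$\|u\|_1\ge2c_0\sqrt n\,\|u\|\qquad\text{for all }u\in(E+\mathbb Rw)\cup E^\perp.$$

Let $v$ have a tail of mass $m$ on $I$, and put $\theta=\|v_I\|$ and $w=v_I/\theta$. Then $m/\sqrt n\le\theta\le2m/\sqrt n$, so the lemma applies in $\mathbb R^I$. Let $P$ be the orthogonal projection of $\mathbb R^d$ onto $E$. Let $f\perp v$ be a unit vector supported on two indices outside $I$. Define

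$$A=\mu vv^\top+\tfrac12P+ff^\top+\lambda\,(\mathrm{Id}-vv^\top-P-ff^\top),\qquad x^0=\kappa v.\tag{4}$$

The term $ff^\top$ makes the smoothness constant exactly $1$.

**Theorem 3.** *Let $m\ge C$ and $\kappa\ge C\log(d/\epsilon)$. Let $\lambda=0$, or let $\lambda\ge\mu$ with $d\lambda^2\kappa\ell\le1$. Then every admissible method with independent coordinates solves problem (4) with $c\,d\kappa\ell$ entries with probability at most $1/10$.*

Gradient descent matches this bound. For $\kappa\ge d\ell$ we may take $\lambda=\mu$, which makes the problem strongly convex.

The theorem also covers any number of nodes that compress their exact local gradients independently across nodes and coordinates, provided that the averaged message satisfies (1). The average has independent coordinates, and its support is no larger than the number of entries sent.

The two lower bounds limit the data-dependent parameter of [1].

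**Corollary 1.** *Suppose that an admissible method has $\mathbf E_i\|G^i\|_0\le T$ and $\gamma^i=\omega^i\ge\bar\omega_T$ for all $i$. Under the assumptions of Theorem 1, $\bar\omega_T\le CT/(md)^{2/3}$. Under those of Theorem 3, including independent coordinates, $\bar\omega_T\le CT/d$.*

Thus, on problem (4), the data-dependent factor in [1, Table 1] is no better than the worst-case factor, up to a constant. The variance of the compressor does not reveal this failure.

**Proposition 2.** *Under the assumptions of Theorem 3, let $v$ be the two-level profile. Run stochastic CAT with $T=1$, that is, with $p_j=|g_j|/\|g\|_1$ and $\gamma=\|g\|^2/\|g\|_1^2$, but use one common coin for all $j\in I$. This is well defined and, with probability at least $4/5$, solves the problem with $Cs\kappa\ell$ entries.*

At any given gradient, the two versions have the same marginal laws, variance, expected budget and step-size. Their costs nevertheless differ by a factor $\Omega(d/s)$.

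## 6 Conclusions

On ill-conditioned quadratics, compressibility suggests a saving of $d/s$. The saving that admissible unbiased methods can guarantee is $(d/s)^{1/3}$, up to logarithms. With independent coordinates it is a constant, once $s$ exceeds an absolute constant. We have not determined the exact logarithmic factors in Theorem 2, or whether that theorem extends beyond quadratics.

# Appendix

Within one iteration we drop the index $i$ and mark the next iterate by $+$. We often use $(1-u)^{-2}\le1+3u$ for $0\le u\le1/12$.

## A Proofs of Lemmas and Propositions

### A.1 Two auxiliary lemmas

Suppose that $Av=\mu v$, $x^0=\kappa v$ and $\mu\le1/12$. Suppose also that the eigenvalues of $A$ on $v^\perp$ lie in $\{\lambda\}\cup[1/2,1]$, where $\lambda=0$ or $\mu\le\lambda<1/2$. For an admissible method, define

$$t^i=\sum_{l<i}\gamma^l,\qquad\beta^i=\prod_{l<i}(1-\mu\gamma^l),\qquad T^i=\mathbf E_i\|G^i\|_0.$$

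Put $\hat x=x/\beta$, $\hat g=g/\beta$ and $\Delta=\gamma G/\beta$. Then

$$\hat x^+=\frac{\hat x-\Delta}{1-\mu\gamma},\qquad\mathbf E_i\Delta=\gamma\hat g,\qquad\mathbf E_i\|\Delta\|^2\le\gamma\|\hat g\|^2.$$

Decompose $\hat g=bv+z+y$ orthogonally, where $z\perp v$ belongs to the eigenvalue $\lambda$ and $y$ to the eigenvalues in $[1/2,1]$. Initially $b=1$ and $z=y=0$. Fix $\rho\in(0,1/2]$. Call an index *regular* if $|b-1|\le1/2$ and $\|z\|\le\rho$.

**Lemma 2.** *Let $\tau$ be a bounded stopping time such that all $i<\tau$ are regular, and let $\bar t=\mathbf Et^\tau$. Then*

$$\mathbf E\sum_{i<\tau}\gamma^i\|\hat g^i\|^2\le16\bar t,\qquad\mathbf E\|y^\tau\|^2\le8\bar t,\qquad\mathbf P(\tau\text{ is irregular})\le\Big(128\mu^2+\frac{32\lambda^2}{\rho^2}\Big)\bar t.$$

*Proof.* Let $V$ be the part of $F(\hat x)$ that belongs to the eigenvalues in $[1/2,1]$, so that $\|y\|^2/2\le V\le\|y\|^2$. At a regular index, $\|y\|^2\ge\|\hat g\|^2-5/2$. Hence

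$$\mathbf E_iV^+\le(1+3\mu\gamma)\big(V-\gamma\|y\|^2+\tfrac\gamma2\|\hat g\|^2\big)\le V-\tfrac\gamma4\|\hat g\|^2+4\gamma.$$

Summing up to $\tau$ gives the first two claims.

Next, $\mathbf E_ib^+=b$ and $\mathbf E_iz^+=\frac{1-\lambda\gamma}{1-\mu\gamma}z$. The latter has norm at most $\|z\|$, since $z=0$ when $\lambda=0$. The conditional variances of $b^+$ and $z^+$ are at most $2\mu^2\gamma\|\hat g\|^2$ and $2\lambda^2\gamma\|\hat g\|^2$. Therefore $\mathbf E(b^\tau-1)^2\le32\mu^2\bar t$ and $\mathbf E\|z^\tau\|^2\le32\lambda^2\bar t$. Markov's inequality gives the last claim. ∎

**Lemma 3.** *Put $t^*=\kappa\ell/5$, and fix $B\ge0$ and an integer $K$. Let $\tau$ be the first index $i$ that is irregular, or has $t^i\ge t^*$, or has $N^i>B$, or equals $K$. Then $t^\tau\le2t^*$ and $\mathbf E\sum_{i<\tau}T^i\le B+d$. The probability of solving the problem with $B$ entries within $K$ iterations is at most*

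$$\mathbf P(\tau\text{ is irregular})+\bar t/t^*.$$

*Proof.* One step adds at most $1$ to $t^i$ and at most $d$ to $N^i$, which gives the first two claims. At a regular index with $t^i<t^*$,

$$F(x^i)/F(x^0)\ge(b^i\beta^i)^2\ge\tfrac14e^{-2.2\mu t^*}=\tfrac14\epsilon^{0.44}>\epsilon.$$

On a successful run, therefore, $\tau$ is irregular or $t^\tau\ge t^*$. Apply Markov's inequality. ∎

Our estimates will be uniform in $K$, so they extend to runs of any length.

### A.2 Proof of Lemma 1

We use the $M^*$ bound [14, Theorem 9.4.2]. For a bounded set $\mathcal K$, a uniformly random subspace $E$ of codimension $l$ and a standard Gaussian vector $\Gamma$, it states that

$$\mathbf E\operatorname{diam}(\mathcal K\cap E)\le Cl^{-1/2}\,\mathbf E\sup_{u\in\mathcal K}\langle\Gamma,u\rangle.$$

Let $\mathcal K_0=\{u:\|u\|\le1,\ \|u\|_1\le2c_0\sqrt n\}$. Truncating the entries of $\Gamma$ at level $R$ gives

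$$\mathbf E\sup_{u\in\mathcal K_0}\langle\Gamma,u\rangle\le\Big(2c_0R+\sqrt{\mathbf E(|\Gamma_1|-R)_+^2}\Big)\sqrt n.$$

The bracket becomes arbitrarily small if we choose first $R$ and then $c_0$. By Jensen's inequality, the same bound holds for the projection $\mathcal K$ of $\mathcal K_0$ onto $w^\perp$.

Take $E\subset w^\perp$ uniformly at random with dimension $\lfloor n/2\rfloor$, and let $E'$ be its orthogonal complement in $w^\perp$. Both are uniformly distributed and have codimension at least $n/3$. For small $c_0$, there is thus a realization in which $\mathcal K\cap E$ and $\mathcal K\cap E'$ both have diameter at most $1/10$.

Suppose that a unit vector $u\in\mathcal K_0$ lies in $E+\mathbb Rw$ or in $E^\perp=E'+\mathbb Rw$. Then $u=\alpha w+u'$ with $\|u'\|\le1/10$ and $|\alpha|\ge0.99$. This gives $\|u\|_1\ge0.39\sqrt n>2c_0\sqrt n$, a contradiction. ∎

### A.3 Proof of Proposition 1

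The assumptions on the spectrum give

$$2F(x)\le\kappa\langle v,g\rangle^2+2\|g\|^2\le(s\kappa+2d)\|g\|_\infty^2.$$

A top-1 step decreases $F$ by at least $\|g\|_\infty^2/2\ge F(x)/(s\kappa+2d)$. ∎

### A.4 Proof of Corollary 1

Let $K=\lceil2\kappa\ell/\bar\omega_T\rceil$. By (2), $\mathbf EF(x^K)\le\epsilon^2F(x^0)$. By Markov's inequality, the method solves the problem with $20TK$ entries with probability at least $9/10$. Compare this with Theorems 1 and 3. ∎

### A.5 Proof of Proposition 2

The subspace $\{x:x_I\in\mathbb Rw\}$ contains $v$ and $f$, and $P$ vanishes on it. It is therefore invariant under $A$. On this subspace the probabilities $p_j$, $j\in I$, coincide, and a common coin keeps the message in the subspace. So the method is well defined and $y\in\mathbb Rf$ throughout. It is admissible because $\mathbf E_i\|G\|^2=\|g\|_1^2$.

Take $\rho=c_0\theta/4$, so that $\sqrt d\rho\le\sqrt s$. At a regular index,

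$$\|\hat g\|_1\le b\sqrt s+\sqrt s+\sqrt2\|y\|\le5\sqrt s\,\|\hat g\|,$$

and hence $\gamma\ge1/(25s)$.

Let $\tau$ be the first index that is irregular or has $t^i\ge2\kappa\ell$. Then $\tau\le\lceil50s\kappa\ell\rceil$ and $t^\tau\le3\kappa\ell$. By Lemma 2 and $d\theta^2\ge m^2$, the index $\tau$ is irregular with probability at most $384\ell/\kappa+1536/(c_0m)^2\le1/20$.

By (2), $F(x^i)e^{\mu t^i}$ is a supermartingale. Thus $F(x^\tau)\le20e^{-\mu t^\tau}F(x^0)$ except with probability $1/20$. Also $N^\tau\le20\lceil50s\kappa\ell\rceil$ except with probability $1/20$. Since $20\epsilon^2\le\epsilon$, the claim follows. ∎

## B Proof of Theorem 1

We use Section A.1 with $\lambda=0$ and the stopping time of Lemma 3. Put $M=100(n/m^2)^{1/3}\ge100$. By assumption, $\kappa\ge12M$. For $j\in I$ let $u_j=\hat g_j/v_j$, and define

$$\Psi=\sum_{j\in I}\phi(u_j),\qquad\phi(u)=\tanh(u/M).$$

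The function $\phi$ satisfies

$$|\phi|\le1,\qquad\phi'(u)\ge\frac1M\Big(1-\frac{|u|}M\Big)_+,\qquad|\phi''|\le\frac1{M^2},\qquad|u\phi'(u)|\le\frac12.$$

**One step.** Let $D=(1-\mu)\langle v,\Delta\rangle$. The form of $A$ gives

$$u_j^+=\frac{u_j+D-\Delta_j/v_j}{1-\mu\gamma}.$$

Removing the denominator changes $\phi$ by at most $\mu\gamma$. Removing $\Delta_j/v_j$ changes it by at most $2$, and only when $\Delta_j\ne0$. At a regular index, $\mathbf E_iD\ge\gamma/3$ and $\mathbf E_iD^2\le\gamma\|\hat g\|^2$. Taylor's formula for $\phi(u_j+D)$ therefore yields

$$\mathbf E_i\phi(u_j^+)-\phi(u_j)\ge\frac\gamma{3M}\Big(1-\frac{|u_j|}M\Big)-\frac{\gamma\|\hat g\|^2}{2M^2}-2\mathbf P_i(\Delta_j\ne0)-\mu\gamma.$$

Since $|v_j|\ge m/(2n)$ on $I$, summing over $j$ gives

$$\mathbf E_i\Psi^+-\Psi\ge\frac{n\gamma}{3M}-\frac{2n\gamma\|\hat g\|_1}{3mM^2}-\frac{n\gamma\|\hat g\|^2}{2M^2}-2T^i-n\mu\gamma.\tag{5}$$

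**Summation.** By unbiasedness and the Cauchy–Schwarz inequality,

$$\gamma\|\hat g\|_1\le\mathbf E_i\|\Delta\|_1\le\sqrt{T^i\,\gamma\|\hat g\|^2}.$$

With $B'=B+d$, Lemmas 2 and 3 and Cauchy–Schwarz give $\mathbf E\sum_{i<\tau}\gamma^i\|\hat g^i\|_1\le4\sqrt{B'\bar t}$. Summing (5) and using $|\Psi|\le n$, we get

$$2n\ge n\bar t\Big(\frac1{3M}-\frac8{M^2}-\mu\Big)-\frac{8n}{3mM^2}\sqrt{B'\bar t}-2B'.$$

The bracket is at least $1/(6M)$. Put $X=n\bar t/M$ and note that $\sqrt n/(mM^{3/2})=10^{-3}$. Then

$$X/6\le2n+2B'+0.003\sqrt{B'X},$$

so $X\le13(n+B')$ and $\bar t\le13M(B+2d)/n$.

For $B=c(md)^{2/3}\kappa\ell$ and $\kappa\ge CM$, this gives $\bar t\le t^*/20$. By Lemma 2, $\tau$ is irregular with probability at most $52\ell/\kappa\le1/20$. Lemma 3 completes the proof. ∎

## C Proof of Theorem 2

If $d<8s$, gradient descent meets the bound. So assume $d\ge8s$ and $F(x^0)>0$.

### C.1 The reference path

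Let $\bar x^i$ and $\bar g^i$ be the iterates and gradients of gradient descent with step-size $1/2$. Put

$$R_i=\|\bar g^i\|,\qquad\nu_i=1-R_{i+1}/R_i\in[\mu/2,1/2].$$

The sequence $R_i^2$ is a non-negative combination of geometric sequences, so it is log-convex. Hence $\nu_i$ is non-increasing.

Let $\Lambda=\log(d\kappa/\epsilon)$, and let $t$ be the first index with $R_t\le e^{-\Lambda}R_0$. Then

$$t\le3\kappa\Lambda,\qquad\sum_{i<t}\nu_i\le\log(R_0/R_t)\le2\Lambda.\tag{6}$$

### C.2 The method

Choose $p=2^{-N}$ with $\frac12(s/d)^{1/3}<p\le(s/d)^{1/3}$, so that $1\le N\le\Lambda$. Set

$$\delta=\frac1{100},\qquad\eta=\frac{\delta p}N,\qquad\sigma^2=\frac{\delta p^2}{1000\Lambda^2},\qquad T=\frac s{\sigma^2},\qquad a_k=2^{-k}.$$

Write the normalized error $e=(x-\bar x)/R$ as $e_0+e_1+\dots+e_N$. Here $e_0$ belongs to the eigenvalues in $[0,p]$, and $e_k$ to those in $(a_k,2a_k]$. Let $W_k=\langle e_k,Ae_k\rangle$. Call band $k\ge1$ *loud* if $W_k>\eta$.

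Each iteration applies the first rule that fits.

1. If $\nu\|e_0\|^2>\delta/12$, give up, that is, send exact gradients from now on.
2. If $\nu>p/8$ or $W_0>\delta$, send $G=g$.
3. Otherwise send

$$G=Q_T(\bar g)+R\Big[\frac{\xi_0}p(A+4\nu)e_0+\sum_{k=1}^N\frac{\xi_k}{q_k}Ae_k-\frac{\xi_*}{q_*}4\nu e_0\Big],\tag{7}$$

and give up if $\xi_*=1$.

The Bernoulli variables $\xi_0,\xi_k,\xi_*$ are independent of each other and of $Q_T$. Their means are $p$, $q_k$ and $q_*$, where

$$q_k=\begin{cases}1&\text{if band $k$ is loud,}\\pa_k&\text{otherwise,}\end{cases}\qquad q_*=\frac{16\nu^2\|e_0\|^2}\delta\le1.$$

The last term of (7) is omitted if $e_0=0$. The extra damping $4\nu e_0$ lets the slow error shrink as fast as the reference gradient. The coin $\xi_*$ cancels the bias of this damping.

### C.3 Admissibility

Exact steps satisfy (1). The message (7) has mean $\bar g+RAe=g$. By (3), its variance divided by $R^2$ is at most

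$$\sigma^2+\frac{2pW_0+32\nu^2\|e_0\|^2}p+N\frac{2\eta}p+\delta\le7\delta.$$

It remains to bound $\|g\|$ from below. Let $\bar g_{>}$ be the part of $\bar g$ with eigenvalues above $p$. Then

$$\tfrac{3p}4\|\bar g_>\|^2\le R_i^2-R_{i+1}^2\le2\nu R^2\le\tfrac p4R^2,$$

so $\|\bar g_>\|^2\le R^2/3$. Projecting $g$ onto the eigenvalues in $[0,p]$ gives

$$\|g\|/R\ge\sqrt{2/3}-\sqrt{p\delta}\ge0.7.$$

Thus $\mathbf E_i\|G\|^2\le2\|g\|^2$, and $\gamma=1/2$ is admissible.

### C.4 The slow error

We analyze the process in which $\xi_*$ is drawn but has no effect, so that the last term of (7) is dropped. It agrees with the method until $\xi_*=1$ for the first time. Let $\tau$ be the minimum of $t$ and the first index at which rule 1 applies.

The steps with $\nu>p/8$ come first, and $e$ stays zero during them. By (6), there are at most $16\Lambda/p$ of them. All one-step bounds below hold trivially for these steps, so assume $\nu\le p/8$.

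An exact step gives $(1-\nu)e^+=(\mathrm{Id}-A/2)e$. A step of rule 3 gives

$$(1-\nu)e^+=e-\frac{\xi_0}p\Big(\frac A2+2\nu\Big)e_0-\sum_k\frac{\xi_k}{2q_k}Ae_k-\frac\zeta2,$$

where $\zeta=(Q_T(\bar g)-\bar g)/R$ is centered and independent of the coins. This noise adds at most $\sigma^2/2$ to $\mathbf E_i\|e^+\|^2$.

We claim that, for $i<\tau$,

$$\mathbf E_i\|e_0^+\|^2\le\|e_0\|^2-W_0/2+\sigma^2.\tag{8}$$

Under rule 3, consider an eigenvalue $a\le p$ and put $u=a/2+2\nu\le p$. Then

$$\mathbf E(1-\xi_0u/p)^2=1-2u+u^2/p\le1-u\le(1-a/2)(1-\nu)^2,$$

which gives (8). Under rule 2 we have $W_0>\delta\ge12\nu\|e_0\|^2$, and so

$$\|e_0^+\|^2\le(1+3\nu)\|e_0\|^2-\tfrac34W_0\le\|e_0\|^2-W_0/2.$$

Summing (8) shows that $\mathbf E\|e_0^\tau\|^2\le t\sigma^2$. It also shows that the expected number of steps with $W_0>\delta$ is at most $2t\sigma^2/\delta\le pt$.

Since $\nu_i$ is non-increasing, (6) and (8) give, for every $i$,

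$$\mathbf E\big[\nu_{i\wedge\tau}\|e_0^{i\wedge\tau}\|^2\big]\le2\Lambda\sigma^2.$$

Therefore $\mathbf P(\tau<t)\le24\Lambda\sigma^2/\delta$. The probability that $\xi_*=1$ at some step before $\tau$ is at most

$$\frac{16}\delta\sum_{i<t}\nu_i\cdot2\Lambda\sigma^2\le\frac{64\Lambda^2\sigma^2}\delta.$$

Altogether, the method gives up before index $t$ with probability at most $1/20$.

### C.5 The bands

Fix $k\ge1$. The noise adds at most $a_k\sigma^2$ to $\mathbf E_iW_k^+$. Since $\nu\le a_k/8$, we have three cases.

- If the band is loud, it takes an exact step apart from the noise. Then $\mathbf E_iW_k^+\le(1-a_k/2)W_k+a_k\sigma^2$.
- If it is not loud, and either the step is exact or $\xi_k=0$, the conditional mean of $W_k^+$ is at most $(1+3\nu)W_k+a_k\sigma^2$.
- If it is not loud and $\xi_k=1$, which has probability $pa_k$, the conditional mean is at most $2\eta/p^2+a_k\sigma^2$.

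Define $U_k=a_k^{-1}\log(1+W_k/\eta)\ge0$. Concavity of the logarithm and $\log(1+2/p^2)\le3N$ give

$$\mathbf E_iU_k^+-U_k\le-\tfrac14\mathbf 1\{k\text{ loud}\}+\frac{\sigma^2}\eta+\frac{3\nu}{a_k}+3pN.$$

Here $\sigma^2/\eta\le pN$, and $U_k=0$ initially. So band $k$ is loud in at most $16pNt+24\Lambda/a_k$ steps before $\tau$, in expectation.

The three cases also give $\mathbf E_iW_k^+\le W_k+2\delta/N+a_k\sigma^2$. Together with $W_0\le\|e_0\|^2$, this implies

$$\mathbf E\langle e^\tau,Ae^\tau\rangle\le t.\tag{9}$$

### C.6 Cost and accuracy

A message differs from $Q_T(\bar g)$ only if the step is exact, a band is loud, or one of the other coins equals $1$. The last event has probability at most $2p$ per step. Since $\sum_k1/a_k\le2/p$, the expected number of such messages before $\tau$ is $O(pN^2t+\Lambda/p)$. The expected cost is therefore at most

$$tT+Cd\,(pN^2t+\Lambda/p)\le C\,s^{1/3}d^{2/3}\kappa\Lambda^3,$$

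where we used $p^{-2}\le4\kappa$.

By Section C.4, (9) and Markov's inequality, the following hold together with probability at least $17/20$: the method does not give up before index $t$, its cost is at most $20$ times this bound, and $\langle e^t,Ae^t\rangle\le20t$. Since $R_0^2\le2F(x^0)$ and $d\ge8$, we then have

$$F(x^t)\le2F(\bar x^t)+20tR_t^2\le(\kappa+20t)R_t^2\le122\,\kappa\Lambda e^{-2\Lambda}F(x^0)\le\epsilon F(x^0).\qquad∎$$

## D Proof of Theorem 3

We use Section A.1 with $\rho=c_0\theta/4$. Put $k=\lfloor e^{-27}c_0^2n\rfloor$. Since $n\ge m^2$ and $m\ge C$, we have $k\ge cd$ and $\theta^2k\ge8$. Below, $E^\perp$ is the orthogonal complement in $\mathbb R^I$. Lemma 1 and Cauchy–Schwarz give

$$\|u_{I\setminus S}\|_1\ge c_0\sqrt n\,\|u\|\qquad\text{for }|S|\le5k\text{ and }u\in(E+\mathbb Rw)\cup E^\perp.\tag{10}$$

Let $h(t)=\max_{|q|\le1}(qt-q^2/2)$ be the Huber function, and define

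$$H(x)=\min_{\zeta\in x_I+E^\perp}\sum_{j\in I}h(\zeta_j).$$

The function $H$ is convex, depends only on $Px$, and is $1$-Lipschitz in each coordinate. It satisfies $0\le H(x)\le\|Px\|^2/2$. In particular, $H(\alpha x)$ is non-decreasing in $\alpha\ge0$.

The next lemma says that a sparse move with large entries raises $H$ well above its tangent plane.

**Lemma 4.** *If $\|Px\|^2\le k$, there are $q\in E$ and $S\subset I$ with $\langle q,x\rangle\le k$ and $|S|\le4k$ such that, for all $\delta\in\mathbb R^d$,*

$$H(x-\delta)\ge H(x)-\langle q,\delta\rangle+\tfrac12\|\delta_{I\setminus S}\|_1\mathbf 1\{\|\delta\|_0\le k\}-\frac{\|\delta\|_0}{4c_0^2}.$$

*Proof.* Let $\zeta$ attain $H(x)$, and put $q_j=h'(\zeta_j)$. Optimality gives $q\in E$. Since $th'(t)\le2h(t)$, we have $\langle q,x\rangle=\langle q,\zeta\rangle\le2H(x)\le k$. Let $S=\{j:|\zeta_j|>1/2\}$. Then $|S|/8\le H(x)\le k/2$.

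Let $\zeta+\eta$ attain $H(x-\delta)$, so that $\eta=u-\delta_I$ for some $u\in E^\perp$. Then

$$H(x-\delta)-H(x)+\langle q,\delta\rangle=\sum_{j\in I}D_j,\qquad D_j=h(\zeta_j+\eta_j)-h(\zeta_j)-q_j\eta_j\ge0.$$

This settles the case $\|\delta\|_0>k$.

Otherwise, let $J$ be the support of $\delta_I$ and let $l=|J|\le k$. For $j\notin S$ and $0\le\alpha\le1/2$, insert $q_j+\alpha\operatorname{sign}\eta_j$ in the definition of $h(\zeta_j+\eta_j)$. This gives $D_j\ge\alpha|\eta_j|-\alpha^2/2$. Use $\alpha=1/2$ on $J\setminus S$. Use $\alpha=\sqrt l/(2c_0\sqrt n)$ outside $S\cup J$, where $\eta=u$. By (10),

$$\sum_jD_j\ge\tfrac12\|\eta_{J\setminus S}\|_1-\frac l8+\frac{\sqrt l}2\|u\|-\frac l{8c_0^2}.$$

Finally, $\sqrt l\|u\|\ge\|u_J\|_1$ and $\|\eta_{J\setminus S}\|_1+\|u_J\|_1\ge\|\delta_{I\setminus S}\|_1$. ∎

The method controls the scale of its noise, so the potential must cover all scales. With $\psi(t)=1-e^{-t}$ and $r_0=\theta/\sqrt k$, define

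$$\Phi(x)=\int_{r_0}^\infty\psi\Big(\frac{H(x/r)}k\Big)\frac{dr}r.$$

Since $\psi(t)\le\min\{1,t\}$,

$$0\le\Phi(x)\le\tfrac14+\tfrac12\log\big(1+\|Px\|^2/\theta^2\big).\tag{11}$$

**Lemma 5.** *At a regular index, an admissible method with independent coordinates satisfies*

$$\mathbf E_i\Phi(\hat x^+)\ge\Phi(\hat x)+\gamma-\frac{2T^i}{c_0^2k}-\frac{\gamma\|\hat g\|^2}{32}.$$

*Proof.* Monotonicity along rays gives $\Phi(\hat x^+)\ge\Phi(\hat x-\Delta)$. Put $Z_r=H(\hat x/r)/k$ and $Z_r^+=H((\hat x-\Delta)/r)/k$.

*Fluctuations.* The Efron–Stein inequality [15, Theorem 3.1] implies that a function of independent variables $\Delta_j$ that is $1$-Lipschitz in each of them has variance at most $\sum_j\mathbf E\Delta_j^2$. Hence $\operatorname{Var}_iZ_r^+\le\gamma\|\hat g\|^2/(rk)^2$. Since $|\psi''|\le1$ on $[0,\infty)$,

$$\mathbf E_i\Phi(\hat x-\Delta)\ge\int_{r_0}^\infty\psi(\mathbf E_iZ_r^+)\frac{dr}r-\frac{\gamma\|\hat g\|^2}{4\theta^2k}.\tag{12}$$

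The subtracted term is at most $\gamma\|\hat g\|^2/32$.

*Every step loses at most $\gamma$.* Let $\alpha=1-\gamma/2$. Since $PA=P/2$, Jensen's inequality gives $\mathbf E_iZ_r^+\ge Z_{r/\alpha}$. By a change of variables,

$$\int_{r_0}^\infty\psi(Z_{r/\alpha})\frac{dr}r\ge\Phi(\hat x)-\log(1/\alpha)\ge\Phi(\hat x)-\gamma.\tag{13}$$

This proves the lemma if $T^i\ge c_0^2k\gamma$.

*A cheap step gains $2\gamma$.* Suppose that $T^i<c_0^2k\gamma$. Let $r_*=\max\{\theta,\|P\hat x\|\}/\sqrt k\ge r_0$, and fix $r\in[r_*,e^{10}r_*]$. Take $q$ and $S$ from Lemma 4 at the point $\hat x/r$. Then $\langle q,\hat g\rangle/r=\frac12\langle q,\hat x/r\rangle\le k/2$.

By independence, and Markov's inequality for the number of other non-zero entries,

$$\mathbf E_i\big[|\Delta_j|\mathbf 1\{\|\Delta\|_0\le k\}\big]\ge(1-T^i/k)\,\mathbf E_i|\Delta_j|\ge\gamma|\hat g_j|/2.$$

Moreover, $\hat g_I=u+z_I$, where $u=b\theta w+P\hat x/2$ lies in $E+\mathbb Rw$ and $\|u\|\ge r_*\sqrt k/2$. By (10),

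$$\|\hat g_{I\setminus S}\|_1\ge c_0\sqrt n\|u\|-\sqrt n\rho\ge c_0r_*\sqrt{nk}/4.$$

Lemma 4 with $\delta=\Delta/r$ now yields

$$\mathbf E_iZ_r^+\ge Z_r+\gamma\Big(-\frac12+\frac{c_0e^{-10}}{16}\sqrt{\frac nk}-\frac14\Big)\ge Z_r+\gamma.$$

Since $Z_{r/\alpha}\le Z_r\le1/2$ and $\gamma\le1$, it follows that

$$\psi(\mathbf E_iZ_r^+)\ge\psi(Z_{r/\alpha})+\gamma/5.$$

Integrating over $[r_*,e^{10}r_*]$ adds $2\gamma$ to the bound (13). Together with (12), this proves the lemma. ∎

**Completion of the proof.** Take $\tau$ from Lemma 3 with $B=cd\kappa\ell$. Since $Pv=0$, we have $\Phi(\hat x^0)=0$. Summing Lemma 5 and applying Lemma 2 gives

$$\frac{\bar t}2\le\frac{2(B+d)}{c_0^2k}+\mathbf E\Phi(\hat x^\tau).$$

We have $\|P\hat x\|\le2\|y\|$ and $\theta^{-2}\le d$. So (11), Jensen's inequality and Lemma 2 give

$$\mathbf E\Phi(\hat x^\tau)\le\tfrac14+\tfrac12\log(1+64dt^*).$$

For small $c$ and $\kappa\ge C\log(d/\epsilon)$, both terms in the bound on $\bar t/2$ are at most $t^*/200$. Hence $\bar t\le t^*/50$.

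Finally, Lemma 2 with $d\lambda^2\kappa\ell\le1$ and $d\theta^2\ge m^2$ gives

$$\mathbf P(\tau\text{ is irregular})\le\frac{52\ell}\kappa+\frac{205}{c_0^2m^2}\le\frac1{20}.$$

By Lemma 3, the probability of success is at most $1/20+1/50<1/10$. ∎
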